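# The Price of Unknown Weights: A Mutual-Information Law for Certification under Covariate Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Selective risk and a coverage floor can be certified at the parametric rate when the covariate-shift weights are known. When the weights are only known to be bounded, no sample size suffices. The usual remedy assumes that the weights or the loss profile is simple. We show that neither has to be simple: it is enough to limit the information they share.

We assign every world an *alignment information*, the number of bits by which the weights shorten the description of the source labels. On worlds with at most $k$ such bits, the smallest certifiable margin is of order $\sqrt{B\beta k/n}+\sqrt{\beta/m}$, with upper and lower bounds in the same model. Here $B$ bounds the weights, $\beta$ is the floor, and $n,m$ count labeled source and unlabeled target samples. Known, stratified and unrestricted weights are covered by three values of $k$.

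In particular, algorithmic independence of mechanisms, a standard justification for covariate shift, gives the known-weight rate up to an iterated logarithm, even when neither the weights nor the loss can be learned. The certificate attaining this is uncomputable, and necessarily so. For losses produced by an unknown short randomized program, linear programming gives the same labeled rate up to a logarithm.

## 1 Introduction

An operator must promise that a system will answer at least a fraction $\beta$ of incoming queries, and that at most a fraction $\alpha$ of its answers will be wrong. The evidence is $n$ labeled queries from an earlier source and $m$ unlabeled queries from current traffic. What must the operator know about the change in traffic to make this promise?

Liu, Qiao, Zhang and Chen (2026) study three answers. If the density ratio $w$ is known (Model A), parametric rates are attainable. If $w$ is constant on $K$ registered cells (Model B′), their certificate pays an extra cost linear in $K$. If only $w\le B$ is known (Model B), certification is impossible. They conclude that the complexity of the weights must be restricted. The corresponding impossibility for missing data is due to Robins and Ritov (1997).

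Their hard instance has a particular feature: the weights and the losses are built from *the same* long string of random signs. Two independent strings would give equally complex functions and cause no difficulty. This suggests asking how many bits the shift must share with the loss before certification becomes expensive. With $k$ shared bits, the answer is

$$
\varepsilon^{\text{certifiable}}\;\asymp\;\underbrace{\sqrt{B\beta k/n}}_{\text{labeled source}}\;+\;\underbrace{\sqrt{\beta/m}}_{\text{unlabeled target}}. \tag{1}
$$

Each shared bit costs as many labels as halving the permitted failure probability, and costs no target samples.

**Scope of the law.** Display (1) holds at fixed confidence and lattice size, for $k$ above a constant and margins below a constant multiple of $\beta$. The guarantee holds in each fixed world and is not an average over a prior. The value of $k$ is an assumption, as $B$ is.

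**Contributions.**

- *(1) A single-model law.* Theorem 1 proves (1). As $k$ grows, its classes exhaust all bounded-ratio worlds.
- *(2) One estimator for every target.* A regression estimate built from source data alone matches the importance-sampling error bound, with the alignment information added to the confidence term (Theorem 2).
- *(3) Independent mechanisms suffice.* Alignment is controlled by the algorithmic mutual information between the covariate laws and the loss profile. The label cost is linear in that information, up to a logarithm (Theorem 1, Claim 3).
- *(4) Computation.* No computable procedure has the guarantee in (3) (Proposition 2). A running-time bound on the process generating the loss restores computability (Theorem 3).

Complete proofs are in Appendices A–D.

## 2 Related Work and Theorem-Level Comparison

**Inference with unknown weights.** Universal adaptability (Kim et al., 2022) and the estimators of Adil and Błasiok (2025) restrict the shift to a tractable class. Doubly robust methods (Qiu et al., 2023) need a small product of nuisance errors. Hu and Peale (2023) control multiaccuracy by a mutual shattering dimension of two given classes. Zeng et al. (2024) treat finitely many strata. Our index belongs to an individual world and refers to no function class.

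**Bayesian estimators that ignore the weights.** The closest result is the Doob-type theorem of Ritov, Bickel, Gamst and Kleijn (2014). If a uniformly $\sqrt n$-consistent estimator exists, then the Bayes estimator is $\sqrt n$-consistent on a set of prior probability one. They stress that the exceptional set can be large. Linero (2021) shows that prior independence of selection and outcome is a strong assumption. We quantify how the error grows as independence fails, and prove that this growth is unavoidable.

**Algorithmic information.** Janzing and Schölkopf (2010) postulate that an input distribution and a causal mechanism share almost no algorithmic information. Schölkopf et al. (2012) use this postulate to motivate covariate shift, without sample bounds. Ebtekar, Hutter and Sutherland (2026) use algorithmic mutual information in a regret analysis of Solomonoff prediction. Shannon-type information bounds on bias are familiar from adaptive data analysis (Dwork et al., 2015; Russo and Zou, 2016).

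| Result | What is restricted | Type of guarantee |
|---|---|---|
| Liu et al., Models A and B′ | $w$ known, or constant on $K$ cells | Fixed world, finite sample |
| Kim et al.; Adil and Błasiok | Class of shifts | Fixed world, finite sample |
| Qiu et al. | Nuisance estimation errors | Fixed world, asymptotic |
| Ritov et al. | Truth typical for the chosen prior | Prior-almost sure, asymptotic |
| **This paper** | **Information shared by shift and loss** | **Fixed world, finite sample, matching lower bound** |

**What is new, and what is borrowed.** The new elements are the law, the compression bound in Lemma 1, and a hard instance with small mutual information. We borrow the following tools:

- inserting a test point into an exchangeable sample, as in Gibbs, Cherian and Candès (2023);
- paired forward and reverse martingales (Aden-Ali et al., 2023);
- information conservation (Levin, 1984), of which we prove the form we need;
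- moment matching (Wu and Yang, 2019), with a variant of Špalek's (2008) dual polynomial;
- the scenario argument of Calafiore and Campi (2005).

## 3 Problem, Setup, and the Certificate

### 3.1 Worlds, policies, and margins

Queries are finite binary strings. A *world* $W=(P_X,Q_X,\eta)$ consists of source and target query laws and a common loss profile $\eta(x)=\mathbb P(L=1\mid X=x)$. Losses are binary; a loss in $[0,1]$ can be replaced by a Bernoulli draw with that mean. Throughout, $w=dQ_X/dP_X\le B$. We observe independent i.i.d. samples $(X_i,L_i)_{i\le n}$ from the source and $(X'_j)_{j\le m}$ from the target.

A finite lattice $\Lambda$ indexes computable acceptance indicators $S_\lambda$. Put

$$
C_Q(\lambda)=\mathbb E_Q S_\lambda,\qquad G_Q(\lambda)=\mathbb E_Q[S_\lambda(\eta-\alpha)].
$$

A policy is *feasible* if $C_Q\ge\beta$ and $G_Q\le0$. The second condition says that its selective risk is at most $\alpha$. We take $\alpha,\beta\in(0,1)$ and $B\ge1$ rational, let $\delta\le1/8$, and write $\ell=\log(|\Lambda|/\delta)$.

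**Definition 1 (Resolving a margin).** A world has *margin* $\varepsilon$ if some policy satisfies $\beta+\varepsilon\le C_Q\le2\beta$ and $G_Q\le-\varepsilon$. A procedure outputs a policy or refuses. It *resolves margin $\varepsilon$* on a class if both of the following hold:

- in every world of the class, it outputs an infeasible policy with probability at most $\delta$;
- in every world of the class with margin $\varepsilon$, it refuses with probability at most $\delta$.

The local lattice-margin condition of Liu et al., at floor slack $s$ and frontier margin $\kappa$, gives margin $\kappa s/8$.

### 3.2 Information shared by shift and loss

Fix a *public record*: a string containing $\alpha$, $B$, programs for the policies, and anything else settled in advance, such as the frozen predictor. Every program may read it. Constants $c,C>0$ depend only on the choice of universal machine and may change between occurrences.

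A *semimeasure* is a function $\nu(y\mid s)\ge0$ of finite objects with $\sum_y\nu(y\mid s)\le1$. It is *enumerable* if a program computes rationals increasing to it. We use one standard fact (Li and Vitányi, 2019, §4.3). There is an enumerable semimeasure $\mathbf m$ such that

$$
\mathbf m\ge c\,4^{-p}\nu\quad\text{whenever a program of $p$ bits enumerates the semimeasure }\nu. \tag{2}
$$

Up to an additive constant, $-\log_2\mathbf m$ is conditional prefix Kolmogorov complexity.

For a list $s$ of length $N$ and $y\in\{0,1\}^N$, let $\mathbf M(y\mid s)$ be the average of $\mathbf m(\pi y\mid\pi s)$ over all permutations $\pi$. Then $\mathbf M$ is positive. It satisfies (2) for every *symmetric* $\nu$, meaning one invariant under simultaneous permutation of $y$ and $s$. We write $\mathbf M(y\mid x,v)$ when $s_i=(x_i,v_i)$.

**Definition 2 (Alignment information).** Let $v$ map queries to rationals in $[0,B]$. For a source sample of size $N$, set

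$$
\mathcal R_N=\frac{\mathbf M\big(L_{1:N}\mid X_{1:N},v(X_{1:N})\big)}{\mathbf M(L_{1:N}\mid X_{1:N})}.
$$

Define

$$
J_n(W,v)=2\log_2^+\Big(\frac1n\sum_{N=1}^n\mathbb E\sqrt{\mathcal R_N}\Big),
\qquad
J_n(W)=\inf_{v:\ \mathbb E_P|v-w|\le1/n}J_n(W,v).
$$

The quantity $\log_2\mathcal R_N$ is the number of bits saved in describing the labels when the weights are supplied along with the queries. The definition applies to every world, computable or not.

**Definition 3 (Mutual information of mechanisms).** A world is *finite* if $P_X,Q_X$ are rational with finite support, and $\eta$ is rational and constant outside a finite set. For such a world put $z=(P_X,Q_X)$ and

$$
I(W)=\log_2^+\frac{\mathbf m(\eta\mid z)}{\mathbf m(\eta)}.
$$

This does not depend on the sample sizes. Up to an additive constant it is at most the symmetric mutual information used by Janzing and Schölkopf.

### 3.3 Algorithm: certification by universal imputation

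For a list $x$ of $N$ queries and labels $y_R$ on $R\subset[N]$, define the posterior mean

$$
f(x,R,y_R)=\frac{\sum_{y':\,y'_R=y_R}\mathbf M(y'\mid x)\,y'}{\sum_{y':\,y'_R=y_R}\mathbf M(y'\mid x)}\in[0,1]^N.
$$

**Algorithm 1** (tolerance $\varepsilon$; $n\ge3$).

1. Let $h$ be the largest power of two with $3h\le n$.
2. For $2h<N\le3h$, let $F_N(x)$ be the last coordinate of $f\big((X_1,\dots,X_{N-1},x),[h],L_{1:h}\big)$. Set $\hat\eta=h^{-1}\sum_NF_N$.
3. Let $\hat C(\lambda)$ and $\hat G(\lambda)$ be the target-sample averages of $S_\lambda$ and $S_\lambda(\hat\eta-\alpha)$.
4. Output any $\lambda$ with $\beta+\varepsilon/2\le\hat C(\lambda)\le3\beta$ and $\hat G(\lambda)\le-\varepsilon/2$. Refuse if there is none.

## 4 The Alignment Law: Guarantees and Limits

### 4.1 Main result

The lower bounds use the following *nondegeneracy conditions*: $B\ge2$, $\alpha\in[0.2,0.9]$, $\beta\le0.6$, infinitely many queries are accepted by every policy, and some query is rejected by every policy.

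**Theorem 1 (The alignment law).**

**Claim 1: upper bound.** *Let $k\ge0$ and*

$$
\varepsilon_k=C\Big(\sqrt{B\beta(k+\ell)/n}+\sqrt{\beta\ell/m}\Big).
$$

*If $\varepsilon_k\le\beta$, Algorithm 1 with tolerance $\varepsilon_k$ resolves margin $\varepsilon_k$ on $\{W:J_n(W)\le k\}$.*

**Claim 2: lower bound in the same model.** *Assume nondegeneracy and $k\ge C$. No procedure, computable or not, resolves margin $\varepsilon$ on $\{W:J_n(W)\le k\}$ if*

$$
\varepsilon\le c\min\Big\{\beta,\ \sqrt{B\beta k/n}+\sqrt{\beta/m}\Big\}.
$$

**Claim 3: independent mechanisms.** *Every finite world satisfies*

$$
J_n(W,w)\le2I(W)+4\log_2\log_2(n+1)+C, \tag{3}
$$

*so Claim 1 applies to finite worlds with bounded $I$. Conversely, assume nondegeneracy, $\varepsilon\le c\beta$ and $k\ge C\log(\beta/\varepsilon)$. Resolving margin $\varepsilon$ on the finite worlds with $I(W)\le k$ requires*

$$
m\ge\frac{c\beta}{\varepsilon^2}
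\qquad\text{and}\qquad
n\ge\frac{cB\beta k}{\varepsilon^2\log\big(2+\min\{k,\ m\varepsilon^2/\beta\}\big)}. \tag{4}
$$

When $m\asymp\beta/\varepsilon^2$, the two sides of Claim 3 match up to constants, apart from the additive $\ell$ and $\log\log n$ terms. Unlimited target data can reduce the $k$-dependent label cost by at most a factor of order $\log k$.

### 4.2 Achievability: one estimator for every target

The function $\hat\eta$ is built without the weights, the target sample, or $k$.

**Theorem 2 (Importance-sampling accuracy without weights).** *Fix a world and any $v$ as in Definition 2. With probability at least $1-\delta$, for all $\lambda$,*

$$
\big|\mathbb E_P[vS_\lambda(\hat\eta-\eta)]\big|
\le C\left(\sqrt{\frac{\mathbb E_P[v^2S_\lambda]\,(J_n(W,v)+\ell)}n}+\frac{B\,(J_n(W,v)+\ell)}n\right).
$$

For $v=w$, this is Bernstein's bound for importance sampling with $J_n$ added to the confidence term. The variance remains localized to the accepted region.

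*Proof sketch.* For every label vector, the weighted averages over revealed and hidden positions are close. Convexity transfers this to the posterior mean, outside a set of labelings of small prior mass. Given the weights, a slightly larger set of small mass can be enumerated. Any labeling on which imputation fails is therefore compressible given the weights. Two martingales extend the conclusion from the sample to the population (Appendix A).

Taking the single policy $S\equiv1$, and combining Theorem 2 with (3) and Hoeffding's inequality, gives the following.

**Corollary 1 (Target means under independent mechanisms).** *In every finite world, put $u=I(W)+\log\log n+\log(1/\delta)$. With probability at least $1-\delta$,*

$$
\Big|\frac1m\sum_j\hat\eta(X'_j)-\mathbb E_Q\eta\Big|
\le C\left(\sqrt{\frac{\mathbb E_P[w^2]\,u}n}+\frac{Bu}n+\sqrt{\frac{\log(1/\delta)}m}\right).
$$

With respondents as the source and the full population as the target, this is the Robins–Ritov problem with unknown propensity score. In finite worlds, their impossibility can occur only when the outcome mechanism shares many bits with the covariate and selection laws.

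**Remark 1 (Independence is not simplicity).** Draw a finite $\eta$ from a computable law $\nu$ with a $p$-bit program, and choose $z$ independently by any means. Since $\mathbb E[\mathbf m(\eta\mid z)/\nu(\eta)]\le1$, (2) gives $I\le2p+\log_2(1/\delta)+C$ with probability $1-\delta$. The entropy of $\eta$ and the complexity of $z$ play no role. Both may vary at every scale, over far more queries than will ever be sampled.

### 4.3 Models A, B′ and B as special cases

**Proposition 1.** *Let $\mathcal V$ be a class of functions from queries to rationals in $[0,B]$. Suppose a $p$-bit program prints the set of restrictions of $\mathcal V$ to any list of queries, and that this set has at most $H$ elements for lists of length at most $n$. Then $J_n(W,v)\le\log_2H+2p+C$ for every world and every $v\in\mathcal V$.*

*Proof.* The average of $\mathbf M(y\mid x,v')$ over the printed restrictions $v'$ is a symmetric enumerable semimeasure. By (2), $\mathcal R_N\le C4^pH$. ∎

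The three models of Liu et al. now lie on one scale.

- **Model A.** If a program for a rational $w$ is public, then $J_n=O(1)$.
- **Model B′.** If the partition is public, rounding the $K$ cell weights to precision $1/n$ gives $J_n=O(K\log(Bn))$.
- **Model B.** Every world has $J_n\le n+C$, because $\mathbf M(y\mid x)\ge c2^{-N}$. Claim 2 with $k=n+C$ gives inconsistency at every nondegenerate operating point.

### 4.4 The lower bound

*Proof sketch.* We weaken the sign coupling of Liu et al. to a correlation $\rho\asymp\varepsilon/\beta$. On $d$ cells, this uses about $d\rho^2$ bits, so an adversary with $k$ bits can afford $d\asymp k/\rho^2$ cells.

With this few cells, source and target samples can collide often, and a bound based on the absence of collisions no longer applies. We therefore randomize the source masses and let the sign of the correlation depend on the mass. Moment matching cancels the evidence in the source counts while preserving the change in target risk (Appendix C).

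### 4.5 What can be computed

Call a procedure *computable* if one program computes its output probabilities from the samples.

**Proposition 2.** *Assume nondegeneracy and fix a rational $\varepsilon\le c\beta$. For every computable procedure there is a constant $C'$ such that, for all $n,m$, it fails to resolve margin $\varepsilon$ on the finite worlds with $I\le C'\log(2nm)$.*

The obstruction comes from short programs with long running times, and it disappears when time is bounded.

A *generator* is a program of at most $k$ bits with access to an infinite table $\Omega$ of fair random bits. On a query $x$, it outputs a dyadic number $\eta_\Omega(x)\in[0,1]$ within $t$ steps. Any other behavior is read as output $0$.

Call a random world *$(k,t)$-generated* if $\eta=\eta_\Omega$ for some generator and

$$
\operatorname{Law}(z,\Omega)\le2^k\,\Pi'\otimes\operatorname{Law}(\Omega)
$$

for some probability law $\Pi'$ on pairs $z=(P_X,Q_X)$. For example, an adversary may inspect all of $\eta$ and then choose among $2^k$ arbitrary pairs prepared in advance.

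**Theorem 3 (A computable certificate).** *Let $u=k+\ell+\log n$ and $\varepsilon=C\big(\sqrt{B\beta u/n}+\sqrt{\beta u/m}\big)$, and suppose $\varepsilon\le\beta$. There is a procedure that, apart from evaluating the policies, runs in time polynomial in $2^k,n,m,t,|\Lambda|,1/\delta$ and the input length, with the following property. For every $(k,t)$-generated world, with probability at least $1-\delta$ over the world, data and procedure, it outputs no infeasible policy and it certifies if the world has margin $\varepsilon$.*

The procedure knows neither the generator nor the law of the shift. It runs random programs on the observed queries and chooses source weights that balance all their outputs (Appendix D). It takes polynomial time when $k=O(\log n)$.

## 5 Discussion

**On the assumptions.** Shift and loss may share structure, for example when both depend on the topic of a query. The law charges only for shared structure missing from the public record. Traffic tailored query by query to a system's errors can have large alignment, and Claim 2 shows that its cost is real.

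**Practical reading.** Only the final tolerance in Algorithm 1 depends on $k$. One can therefore report the largest $k$ at which a policy is certified, as a sensitivity measure in bits.

**Limitations.**

1. We give no test for the assumption $J_n\le k$.
2. The constants depend on the universal machine. The results are theoretical, and we report no experiments.
3. Claim 3 leaves a logarithmic gap when target data are abundant.
4. The law is sharp over its classes, but particular subclasses can be easier. Discrete strata are an example (Zeng et al., 2024).
5. Theorem 3 averages over the generation of the world, and it pays for $k$ in both samples.

## 6 Conclusion

Certification with unknown weights has a single-model minimax law once worlds are indexed by the information shared between shift and loss. That information is paid for in labeled source samples. When it is small, oracle rates are attainable however complex the weights and losses are.

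**Outlook.** Two questions remain. One is whether abundant target data always earns the logarithmic saving permitted by (4). The other is how small the dependence on $k$ can be made in the running time of Theorem 3.

## References

- Aden-Ali, Cherapanamjeri, Shetty and Zhivotovskiy (2023). Optimal PAC bounds without uniform convergence. *FOCS*.
- Adil and Błasiok (2025). Efficient and provable algorithms for covariate shift. arXiv:2502.15372.
- Calafiore and Campi (2005). Uncertain convex programs: randomized solutions and confidence levels. *Math. Program.* 102.
- Dwork, Feldman, Hardt, Pitassi, Reingold and Roth (2015). Generalization in adaptive data analysis and holdout reuse. *NeurIPS*.
- Ebtekar, Hutter and Sutherland (2026). Understanding generalization requires universal induction. arXiv:2609.34458.
- Freedman (1975). On tail probabilities for martingales. *Ann. Probab.* 3.
- Gibbs, Cherian and Candès (2023). Conformal prediction with conditional guarantees. arXiv:2305.12616.
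- Hoeffding (1963). Probability inequalities for sums of bounded random variables. *JASA* 58.
- Hu and Peale (2023). Comparative learning: a sample complexity theory for two hypothesis classes. *ITCS*.
- Janzing and Schölkopf (2010). Causal inference using the algorithmic Markov condition. *IEEE Trans. Inf. Theory* 56.
- Kim, Kern, Goldwasser, Kreuter and Reingold (2022). Universal adaptability. *PNAS* 119.
- Levin (1984). Randomness conservation inequalities. *Information and Control* 61.
- Li and Vitányi (2019). *An Introduction to Kolmogorov Complexity and Its Applications*, 4th ed.
- Linero (2021). In nonparametric and high-dimensional models, Bayesian ignorability is an informative prior. arXiv:2111.05137.
- Liu, Qiao, Zhang and Chen (2026). Certify or refuse: a cross-model map for selective risk control with coverage floors under covariate shift. arXiv:2608.10893.
- Qiu, Dobriban and Tchetgen Tchetgen (2023). Prediction sets adaptive to unknown covariate shift. *JRSS B* 85.
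- Ritov, Bickel, Gamst and Kleijn (2014). The Bayesian analysis of complex, high-dimensional models: can it be CODA? *Statist. Sci.* 29.
- Robins and Ritov (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Stat. Med.* 16.
- Russo and Zou (2016). Controlling bias in adaptive data analysis using information theory. *AISTATS*.
- Schölkopf, Janzing, Peters, Sgouritsa, Zhang and Mooij (2012). On causal and anticausal learning. *ICML*.
- Špalek (2008). A dual polynomial for OR. arXiv:0803.4516.
- Wu and Yang (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.* 47.
- Zeng, Balakrishnan, Han and Kennedy (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.

## Appendix A. Achievability

We use two published inequalities.

- **Sampling without replacement** (Hoeffding, 1963, Theorem 4). The expectation of a convex function of a sample mean is no larger without replacement than with replacement.
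- **Bernstein–Freedman** (Freedman, 1975). Consider $h$ martingale differences bounded by $B$, with conditional variances at most $V$. Their average has absolute value at most $C(\sqrt{Vu/h}+Bu/h)$, except with probability $2e^{-u}$.

### A.1 Failed imputation implies compression

Let $h$ be a power of two and $2h<N\le3h$, so that $N$ determines $h$. Fix a query list $x$, rational weights $v\in[0,B]^N$ and a policy $\lambda$. Put

$$
a_i=v_iS_\lambda(x_i),\qquad \sigma^2=\frac1N\sum_i a_i^2,\qquad r_u=4\big(\sigma\sqrt{u/h}+Bu/h\big).
$$

For an $h$-subset $R\subset[N]$ and $y\in[0,1]^N$, define

$$
U(y,R)=\frac1{N-h}\sum_{i\notin R}a_iy_i-\frac1h\sum_{i\in R}a_iy_i.
$$

**Lemma 1.** *If $R$ is uniform, then for every $y\in\{0,1\}^N$ and every integer $u\ge1$,*

$$
\mathbb P_R\big(|U(f(x,R,y_R),R)|>r_u\big)\le C|\Lambda|e^{-u/2}\,\frac{\mathbf M(y\mid x,v)}{\mathbf M(y\mid x)}.
$$

*Proof.* **Step 1: a fixed labeling.** Let $\Delta$ be the mean of $a_iy_i$ over $[N]$ minus its mean over $R$. Then $U(y,R)=N\Delta/(N-h)$, so $|U|\le2|\Delta|$.

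Set $t=\min\{h/B,\sqrt{hu}/\sigma\}$. Hoeffding's comparison, together with $e^b\le1+b+b^2$ for $|b|\le1$, gives

$$
\mathbb E_R\cosh(tU/2)\le\exp(t^2\sigma^2/h)\le e^u.
$$

The function $\psi(b)=2e^{-2u}\cosh(tb/2)$ is convex. Since $r_u\ge4u/t$, it is at least $1$ when $|b|>r_u$. For every $y$,

$$
\mathbb E_R\,\psi(U(y,R))\le2e^{-u}. \tag{5}
$$

**Step 2: enumerating failures.** The posterior mean is defined through the uncomputable $\mathbf M$, so we enumerate the failures of all its approximations. Let $\mathbf M_\tau\uparrow\mathbf M$ be symmetric computable approximations, with posterior means $f_\tau$.

Call the set of labelings with given values on $R$ a *fiber*. Let $E_\tau(R,y_R)$ indicate that the fiber has positive $\mathbf M_\tau$-mass and that $|U(f_\tau(x,R,y_R),R)|>r_u$. Define

$$
\phi_{\lambda,u}(y\mid x,v)=\mathbb E_R\sup_\tau\big[\mathbf M_\tau(y\mid x)\,E_\tau(R,y_R)\big].
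$$

This function is symmetric. It is enumerable, uniformly in $\lambda$ and $u$, because a strict inequality between computable reals is semidecidable.

Fix $R$ and a fiber $\Phi$. The indicator $E_\tau$ is constant on $\Phi$, and every $\mathbf M_\tau(y\mid x)$ increases with $\tau$. The supremum therefore commutes with summation over $\Phi$. Since $U$ is linear in $y$, Jensen's inequality at each stage gives

$$
\sum_{y\in\Phi}\sup_\tau\mathbf M_\tau(y\mid x)E_\tau
=\sup_\tau\mathbf M_\tau(\Phi\mid x)E_\tau
\le\sum_{y\in\Phi}\mathbf M(y\mid x)\,\psi(U(y,R)).
$$

Sum over fibers, average over $R$, and apply (5). This gives $\sum_y\phi_{\lambda,u}\le2e^{-u}$.

**Step 3: universality.** The sum $\sum_{\lambda,u}e^{u/2}\phi_{\lambda,u}/(4|\Lambda|)$ is a symmetric semimeasure enumerated by a fixed program. By (2),

$$
\phi_{\lambda,u}(y\mid x,v)\le C|\Lambda|e^{-u/2}\,\mathbf M(y\mid x,v).
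$$

Finally, $f_\tau\to f$. If $|U(f,R)|>r_u$, then $E_\tau=1$ for all large $\tau$. Hence $\phi_{\lambda,u}(y\mid x,v)$ is at least $\mathbf M(y\mid x)$ times the probability in the statement. ∎

### A.2 Proof of Theorem 2

Fix $\lambda$ and write

$$
a=vS_\lambda,\qquad V=\mathbb E_Pa^2,\qquad \hat V=\frac1h\sum_{i\le3h}a(X_i)^2,\qquad J=J_n(W,v).
$$

Each of the five bounds (6)–(10) below fails with probability at most $\delta/(5|\Lambda|)$.

For $2h<N\le3h$, let $f^N=f(X_{1:N},[h],L_{1:h})$ and

$$
g_N=a(X_N)f^N_N,\qquad
A_N=\frac1{N-h}\sum_{i=h+1}^Na(X_i)f^N_i,\qquad
A_0=\frac1h\sum_{i\le h}a(X_i)L_i.
$$

A bar denotes the average over these $h$ values of $N$.

**Hidden versus revealed positions.** The source pairs are exchangeable and $f$ is permutation-equivariant. The revealed set $[h]$ can therefore be replaced by a uniform $R$ without changing probabilities.

Let $\hat r(u)=4(\sqrt{\hat Vu/h}+Bu/h)$, which is at least $r_u$. Lemma 1 and $\min\{1,b\}\le\sqrt b$ give

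$$
\mathbb P\big(|A_N-A_0|>\hat r(u)\big)\le C\sqrt{|\Lambda|}\,e^{-u/4}\,\mathbb E\sqrt{\mathcal R_N}.
$$

Let $T_N$ be the least integer $u\ge1$ with $|A_N-A_0|\le\hat r(u)$. Summing the tails, and using Jensen's inequality and $h>n/6$, gives

$$
\mathbb Ee^{\bar T/8}\le\frac1h\sum_N\mathbb Ee^{T_N/8}\le C\sqrt{|\Lambda|}\,2^{J/2}.
$$

Concavity of $\hat r$ and Markov's inequality now yield

$$
|\bar A-A_0|\le\hat r(\bar T)\le C\,\hat r(J+\ell). \tag{6}
$$

**Reverse martingale.** Let $\mathcal G_N$ be generated by the first $h$ labeled pairs, the multiset $\{X_{h+1},\dots,X_N\}$, and $X_{N+1},\dots,X_{3h}$. These fields increase as $N$ decreases.

By equivariance, $g_N$ is $\mathcal G_{N-1}$-measurable, $\mathbb E[g_N\mid\mathcal G_N]=A_N$, and $\mathbb E[g_N^2\mid\mathcal G_N]\le\hat V$. The variable $\hat V$ is $\mathcal G_{3h}$-measurable. Applying Bernstein–Freedman conditionally on that field gives

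$$
|\bar g-\bar A|\le C\,\hat r(\ell). \tag{7}
$$

**Forward martingale.** Given $X_{1:N-1}$ and $L_{1:h}$, the variable $g_N=a(X_N)F_N(X_N)$ has mean $\mathbb E_P[aF_N]$ and second moment at most $V$. Thus

$$
\big|\mathbb E_P[a\hat\eta]-\bar g\big|\le C\big(\sqrt{V\ell/h}+B\ell/h\big). \tag{8}
$$

**Independent sums.** Bernstein's inequality gives

$$
\big|A_0-\mathbb E_P[a\eta]\big|\le C\big(\sqrt{V\ell/h}+B\ell/h\big), \tag{9}
$$

$$
\hat V\le6V+CB^2\ell/h. \tag{10}
$$

Add (6)–(9), substitute (10), and take a union bound over $\lambda$. ∎

### A.3 Proof of Claim 1

Call a run *$\varepsilon$-accurate* if the following hold:

- for every $\lambda$ with $C_Q\le4\beta$, both $|\hat C-C_Q|$ and $|\hat G-G_Q|$ are at most $\varepsilon/2$;
- for every $\lambda$ with $C_Q>4\beta$, we have $\hat C>3\beta$.

If $\varepsilon\le\beta$, then on an accurate run every policy passing Step 4 is feasible, and every policy witnessing margin $\varepsilon$ passes. It remains to prove accuracy with probability $1-\delta$.

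The assumption $\varepsilon_k\le\beta$ makes $n\beta/(B(k+\ell))$ and $m\beta/\ell$ exceed a large constant. The linear terms in all Bernstein bounds are therefore dominated by the square-root terms in $\varepsilon_k$.

Choose $v$ with $\mathbb E_P|v-w|\le1/n$ and $J_n(W,v)\le k+1$. If $C_Q(\lambda)\le4\beta$, then $\mathbb E_P[v^2S_\lambda]\le B(4\beta+1/n)\le5B\beta$. Theorem 2 at level $\delta/2$ gives $|\mathbb E_Q[S_\lambda(\hat\eta-\eta)]|\le\varepsilon_k/4$ for all such $\lambda$.

Conditionally on the source, the target summands for these policies have variance at most $4\beta$. Bernstein's inequality bounds their sampling errors by $\varepsilon_k/4$. If instead $C_Q>4\beta$, Chernoff's bound gives $\mathbb P(\hat C\le3\beta)\le e^{-m\beta/8}$. The target failures together have probability at most $\delta/2$. ∎

## Appendix B. Independent Mechanisms Bound the Alignment

We prove (3). Take $v=w$, set to zero off the source support. This function is computable from $z$.

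Let $p_{\eta'}(y\mid x)$ be the label law under a finite profile $\eta'$. Take computable, finitely supported approximations $\mathbf m_\tau\uparrow\mathbf m$ with $\mathbf m_0=0$, and put

$$
\mu_\tau(y\mid x)=\sum_{\eta'}\mathbf m_\tau(\eta')\,p_{\eta'}(y\mid x),\qquad \mu=\lim_\tau\mu_\tau.
$$

By (2), $\mu\le C\mathbf M$.

Let $\tilde{\mathbb E}$ denote expectation when $N$ has probability proportional to $1/(N\log_2^2(N+1))$ and $X$ is a source query list of length $N$. With $0/0=0$, define

$$
\phi(\eta'\mid z)=\tilde{\mathbb E}\sum_y\sqrt{\mathbf M(y\mid X,w(X))}\;
\sum_{\tau\ge1}\frac{\big(\mathbf m_\tau(\eta')-\mathbf m_{\tau-1}(\eta')\big)\,p_{\eta'}(y\mid X)}{2\sqrt{\mu_\tau(y\mid X)}}.
$$

This is enumerable given $z$. Summing the inner series over $\eta'$ gives

$$
\sum_\tau\frac{\mu_\tau-\mu_{\tau-1}}{2\sqrt{\mu_\tau}}\le\sum_\tau\big(\sqrt{\mu_\tau}-\sqrt{\mu_{\tau-1}}\big)=\sqrt\mu.
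$$

Cauchy–Schwarz in $y$ then shows $\sum_{\eta'}\phi(\eta'\mid z)\le1$. Hence $\phi(\eta\mid z)\le C\mathbf m(\eta\mid z)$.

On the other hand, $\mu_\tau\le C\mathbf M$ implies

$$
\phi(\eta\mid z)\ge c\,\mathbf m(\eta)\sum_{N\ge1}\frac{\mathbb E\sqrt{\mathcal R_N}}{N\log_2^2(N+1)}
\ge\frac{c\,\mathbf m(\eta)}{\log_2^2(n+1)}\cdot\frac1n\sum_{N\le n}\mathbb E\sqrt{\mathcal R_N}.
$$

Combining the two bounds and taking logarithms proves (3). ∎

## Appendix C. The Lower Bounds

Resolving a margin also resolves every larger margin, so we may take $\varepsilon$ rational. List the queries accepted by all policies in length-lexicographic order as $x_0,x_1,x_1',x_2,x_2',\dots$. Let $x_\perp$ be the first query rejected by all policies. All our worlds are supported on these queries, so all policies have the same coverage and risk.

### C.1 Two tools

**Lemma 2 (Cancelling moments).** *There is an absolute integer $C_0$ with the following property. For every integer $D\ge2$, there are an integer-valued random variable $\xi\in[1,D^2]$ and a sign function $\chi$ such that*

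$$
\mathbb E\xi\le C_0,\qquad \mathbb E\chi(\xi)\ge1/C_0,\qquad \mathbb E[\chi(\xi)\xi^j]=0\quad(1\le j\le D).
$$

*Proof.* Use the nodes $\{2,3\}\cup\{1,4,\dots,D^2\}$ and their Lagrange weights at zero,

$$
\omega_x=\prod_{x'\ne x}\frac{x'}{x'-x}.
$$

Interpolation gives $\sum_x\omega_x=1$ and $\sum_x\omega_xx^j=0$ for $1\le j\le D$. Since

$$
\prod_{j\le D,\ j\ne i}\frac{j^2}{|j^2-i^2|}=\frac{2(D!)^2}{(D-i)!\,(D+i)!}\le2,
$$

we have $|\omega_{i^2}|\le12/|(i^2-2)(i^2-3)|$. Also $|\omega_2|,|\omega_3|\le3\prod_{i\ge2}(1-3/i^2)^{-1}$.

Thus $\sum_xx|\omega_x|\le C_0$ uniformly in $D$, and $Z=\sum_x|\omega_x|$ lies in $[1,C_0]$. Take $\mathbb P(\xi=x)=|\omega_x|/Z$ and $\chi(x)=\operatorname{sign}\omega_x$. ∎

**Lemma 3 (Alignment of a random world).** *Consider a random finite world, with $v=w$. Let $p(y\mid X,z)$ be the conditional law of $N$ source labels given their queries and $z$. Let $\nu$ be a symmetric semimeasure enumerated by a fixed program. For every event $\mathcal E$ determined by $z$,*

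$$
\mathbb E\big[\mathbf 1_{\mathcal E}\sqrt{\mathcal R_N}\big]\le C\left(\mathbb E\Big[\mathbf 1_{\mathcal E}\frac{p(L\mid X,z)}{\nu(L\mid X)}\Big]\right)^{1/2}.
$$

*Proof.* Use $\mathbf M(y\mid x)\ge c\nu(y\mid x)$, Cauchy–Schwarz, and $\mathbb E[\mathbf M(L\mid X,w(X))/p(L\mid X,z)]\le1$. ∎

### C.2 The labeled-axis construction

Fix integers $d\ge1$ and $D\ge2$, to be chosen below. Put

$$
g=\frac\beta{200C_0},\qquad q=\frac gd,\qquad \rho=\frac{40\varepsilon}{g\,\mathbb E\chi(\xi)}.
$$

Then $\rho\asymp\varepsilon/\beta$ uniformly in $D$, and $\rho\le1$ when $\varepsilon\le c\beta$.

For $\sigma\in\{-1,1\}$, define a prior $\Pi_\sigma$ as follows. Independently for each $i\le d$, draw $\xi_i$ from Lemma 2 and an independent uniform sign $a_i$. Then draw a sign $b_i$ with

$$
\mathbb E[b_i\mid a_i,\xi_i]=\sigma\rho\,a_i\chi(\xi_i).
$$

These variables determine a finite world.

- **Target.** Put mass $q$ on $x_i$ if $a_i=1$, and on $x_i'$ otherwise. Put mass $\beta+10\varepsilon-g$ on $x_0$ and the rest on $x_\perp$.
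- **Loss.** Set $\eta(x_i)=\alpha+b_i/10$ for $1\le i\le d$, set $\eta(x_\perp)=\alpha+1/10$, and set $\eta=\alpha$ elsewhere.
- **Source.** Let $\tilde P(x_i)=q\xi_i/B$ and $\tilde P(x_i')=q/B$ for $1\le i\le d$. Let $\tilde P=Q_X/2$ on $\{x_0,x_\perp\}$. Normalize $\tilde P$ to obtain $P_X$.

The pair $z$ determines $(a,\xi)$, and conversely.

**Bounded ratio.** The total mass of $\tilde P$ is always at least $1/4$. The event $\mathcal E=\{\sum_i\xi_i\le100C_0d\}$ has probability at least $0.99$. On $\mathcal E$, the total mass is at most $1/2+101C_0g/B\le1$. Hence, on $\mathcal E$,

$$
w\le B,\qquad P_X\{x_1,\dots,x_d\}\le2\beta/B. \tag{11}
$$

**Separation.** Coverage equals $\beta+10\varepsilon$, and

$$
G_Q=\frac q{10}\sum_i\mathbf 1\{a_i=1\}\,b_i.
$$

This has mean $2\sigma\varepsilon$ and variance at most $g^2/(100d)\le16C_0^2\varepsilon^2/(d\rho^2)$. Suppose

$$
d\rho^2\ge1600C_0^2. \tag{12}
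$$

Then $\sigma G_Q\ge\varepsilon$ with probability at least $0.99$. On that event, the world has margin $\varepsilon$ if $\sigma=-1$, and has no feasible policy if $\sigma=1$.

### C.3 Indistinguishability

Give the procedure Poisson samples with intensities $40n\tilde P$ and $10mQ_X$. Except with probability $0.01$, these contain at least $n$ and $m$ points, from which the original experiment can be simulated. The pairs $\{x_i,x_i'\}$ now contribute independent observations. The data at $x_0$ and $x_\perp$ have a fixed law.

Put $\theta=40nq/B$ and $\pi=1-e^{-10mq}$. For pair $i$, reveal the source count $j$ at $x_i$. Also reveal $b_i$ if $j\ge1$, and reveal $a_i$ if the target sample hits the pair. All data from the pair can be simulated from this information without knowing $\sigma$.

An outcome's probability depends on $\sigma$ only if both signs are revealed. In that case, $(j,a,b)$ has probability $\frac\pi4(A_j+\sigma\rho\,ab\,A'_j)$, where

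$$
A_j=\mathbb E\frac{e^{-\theta\xi}(\theta\xi)^j}{j!},\qquad
A'_j=\mathbb E\frac{\chi(\xi)\,e^{-\theta\xi}(\theta\xi)^j}{j!}.
$$

Since $|A'_j|\le A_j$, the squared Hellinger distance for one pair satisfies

$$
\sum\big(\sqrt{p_+}-\sqrt{p_-}\big)^2\le\sum\frac{(p_+-p_-)^2}{p_++p_-}\le2\pi\rho^2\sum_{j\ge1}|A'_j|.
$$

Suppose

$$
\theta\le\frac1{4eD}. \tag{13}
$$

Expand the exponential in $A'_j$. By Lemma 2, all terms of total degree $1,\dots,D$ vanish. Therefore

$$
\sum_{j\ge1}|A'_j|\le\sum_{r>D}\frac{(2\theta D^2)^r}{r!}\le\sum_{r>D}(2e\theta D)^r\le2^{-D}.
$$

Squared Hellinger distance is subadditive over products and bounds squared total variation. Since $\pi d\le\min\{d,10mg\}$, the two data mixtures are within total variation $0.1$ whenever

$$
2^{1-D}\rho^2\min\{d,10mg\}\le0.01. \tag{14}
$$

**Testing conclusion.** Assume (12)–(14). Suppose that under each prior the world belongs to a given class with probability at least $0.96$. A procedure resolving margin $\varepsilon$ on that class would certify with probability at least $7/8-0.06$ under $\Pi_{-1}$, and at most $1/8+0.06$ under $\Pi_1$. This contradicts the total-variation bound.

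### C.4 The labeled term in Claim 2

Choose $D$ large enough that (14) holds for every $d$. Then choose $d$ large enough for (12) and (13).

Let $\nu$ be the label law obtained by giving *every* $x_i$, $i\ge1$, an independent uniform loss sign. It is symmetric and computable from the public record, without knowledge of $d$ or $D$.

Given $z$, each true sign has $\chi^2$-divergence $\rho^2$ from a uniform sign. Let $H$ be the number of source draws in $\{x_1,\dots,x_d\}$. The labels involve at most $H$ signs, so data processing gives

$$
\mathbb E\Big[\frac{p(L\mid X,z)}{\nu(L\mid X)}\,\Big|\,X,z\Big]\le(1+\rho^2)^H.
$$

By (11) and Lemma 3, for every $N\le n$,

$$
\mathbb E\big[\mathbf 1_{\mathcal E}\sqrt{\mathcal R_N}\big]\le C\exp(n\rho^2\beta/B).
$$

Average over $N$ and apply Markov's inequality over the world. With prior probability at least $0.98$, we have $w\le B$ and

$$
J_n(W)\le C+\frac{Cn\varepsilon^2}{B\beta}.
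$$

This is at most $k$ when $k$ exceeds a constant and $\varepsilon\le c\sqrt{B\beta k/n}$. The testing conclusion applies.

### C.5 The labeled term in Claim 3

Choose

$$
D=\Big\lceil C+\log_2\big(2+\min\{k,m\varepsilon^2/\beta\}\big)\Big\rceil,\qquad d=\Big\lfloor\frac k{4\rho^2}\Big\rfloor.
$$

Then $d\rho^2\asymp k$, and (12) and (14) hold. Moreover, $\theta\asymp n\varepsilon^2/(B\beta k)$. Thus (13) holds whenever the bound on $n$ in (4) fails.

It remains to bound $I$. The profile is determined by $d$ and $b$, so $\mathbf m(\eta)\ge c2^{-d}d^{-2}$. Under either prior,

$$
\mathbb E\frac{\mathbf m(\eta\mid z)}{\Pi_\sigma(b\mid z)}\le1,\qquad
\mathbb E\big[2^d\,\Pi_\sigma(b\mid z)\big]=(1+\rho^2)^d\le e^{k/4}.
$$

Two applications of Markov's inequality give, with probability at least $0.98$,

$$
I(W)\le k/2+2\log_2d+C\le k.
$$

The last inequality uses $k\ge C\log(\beta/\varepsilon)$. After intersecting with $\mathcal E$, the world lies in the class with probability at least $0.97$. The testing conclusion applies.

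### C.6 The unlabeled term

Set $\eta(x_1)=\alpha+1/10$, $\eta(x_2)=\alpha-1/10$, and $\eta=\alpha$ elsewhere. For $\sigma=\pm1$, let

$$
Q_\sigma(x_1)=\beta/2+5(1+\sigma)\varepsilon,\qquad Q_\sigma(x_2)=\beta/2+5(1-\sigma)\varepsilon,
$$

with the remaining mass on $x_\perp$. Use the common source law $(Q_1+Q_{-1})/2$. Then $w\le2$, coverage is $\beta+10\varepsilon$, and $G_Q=\sigma\varepsilon$.

The profile is computable from the public record. Hence $I\le C$, and Lemma 3 with the true label law gives $J_n\le C$.

The source samples have identical laws. The squared Hellinger distance between the target samples is at most $200m\varepsilon^2/\beta$. Resolving margin $\varepsilon$ therefore requires $m\ge c\beta/\varepsilon^2$.

This completes Claim 3. Since a sum of two terms is at most twice the larger, it also completes Claim 2. ∎

## Appendix D. Computation

### D.1 Proof of Proposition 2

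Choose $D$ and $d$ as in Appendix C.4. The testing conclusion shows that, for all $n,m$, some finite bounded-ratio world makes the procedure violate one requirement of Definition 1 with probability greater than $1/8$.

For a computable procedure, this strict inequality is semidecidable from the world's description. Search all finite worlds in parallel and take the first violation found. Its profile is computed from $n$, $m$ and a fixed program. Consequently,

$$
I(W)\le\log_2\frac1{\mathbf m(\eta)}\le C'\log(2nm).\qquad\blacksquare
$$

### D.2 Proof of Theorem 3

**Procedure.** Let $H=\lceil2^{2k+3}(n+1)|\Lambda|/\delta\rceil$. For each $j\le H$, draw a uniform program of at most $k$ bits and a fresh random table, sampled as needed. This defines a reference profile $\eta^j$. Simulate labels $y^j$ from it at the source queries, and compute

$$
T^j_\lambda=\frac1m\sum_{i\le m}S_\lambda(X'_i)\,\eta^j(X'_i).
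$$

For each $\lambda$, find the lexicographically least $(r_\lambda,\gamma_\lambda)\in\mathbb R\times[0,B/n]^n$ satisfying

$$
\big|\langle\gamma_\lambda,y^j\rangle-T^j_\lambda\big|\le r_\lambda\qquad(1\le j\le H). \tag{15}
$$

This takes $n+1$ linear programs. Apply Step 4 of Algorithm 1 with

$$
\hat G(\lambda)=\langle\gamma_\lambda,L_{1:n}\rangle-\alpha\hat C(\lambda).
$$

**The true labels obey the same constraint.** Define $T^0_\lambda$ from the true profile and put $y^0=L_{1:n}$. First suppose that the true profile is drawn like a reference profile, independently of $z\sim\Pi'$. Given the queries, the $H+1$ constraints are exchangeable.

Solve the problem with all $H+1$ constraints. The points of $\mathbb R\times[0,B/n]^n$ lexicographically smaller than the optimum form a convex set, and this set misses the intersection of the constraints. The constraints themselves have a common point. By Helly's theorem in $\mathbb R^{n+1}$, at most $n+1$ constraints therefore exclude every smaller point.

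Deleting any other constraint leaves the optimum unchanged. By exchangeability, the solution of (15) violates constraint $0$ with probability at most $(n+1)/(H+1)$.

There are fewer than $2^{k+1}$ programs. The actual joint law is thus at most $2^{2k+1}$ times the law just considered. With probability at least $1-\delta/4$,

$$
\big|\langle\gamma_\lambda,L_{1:n}\rangle-T^0_\lambda\big|\le r_\lambda\quad\text{for every }\lambda. \tag{16}
$$

**The optimum is small.** Suppose $C_Q(\lambda)\le4\beta$, and consider the candidate $\gamma_i=w(X_i)S_\lambda(X_i)/n$. Given $z$ and $\eta^j$, both terms in (15) are sample averages with mean $\mathbb E_Q[S_\lambda\eta^j]$. Their summands have variances at most $4B\beta$ and $4\beta$, respectively.

Since $\log(H|\Lambda|/\delta)\le Cu$, Bernstein's inequality and a union bound give $r_\lambda\le\varepsilon/4$ for all these policies, except with probability $\delta/4$.

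Finally, apply the target-sample bounds of Appendix A.3, conditionally on the world, to $\hat C$ and $T^0_\lambda-\alpha\hat C$. Together with (16), they make the run $\varepsilon$-accurate with probability at least $1-\delta$. ∎
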